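# FITTED $\phi$-UPDATE CAN TAKE EXPONENTIAL TIME IN LINEAR MDPS: MATCHING UPPER AND LOWER BOUNDS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The $\phi$-update of Li, Liu and Wei multiplies a policy by an increasing function $\phi$ of its advantage. In the tabular setting it converges for every admissible constant step-size, and its authors propose to implement it under parameterization by a KL fit. We determine how much of the guarantee survives when policies are log-linear, the initial policy is uniform, and all action values are exactly linear in the features.

Suppose $\log\phi$ has positive slope at zero and first departs from its tangent at order $m$. The sigmoid and Hadamard scaling functions have $m=2$. For $n\ge3$ actions and large effective horizon $H$, we construct a five-state linear MDP on which the exactly fitted update needs $n^{H/(2m-2)}/\mathrm{poly}(n,H)$ iterations to reach inverse-polynomial accuracy, under every step-size schedule bounded by one. A constant step-size in this range leads to a non-optimal limit unless it is exponentially small. Conversely, when the state weights in the fit are at least inverse-polynomial, step-sizes below $n^{-H/(2m-2)}/\mathrm{poly}(n,H)$ guarantee value and policy convergence. The exponent is therefore exact. Among real-analytic $\phi$, only the exponentials admit a step-size that works on all realizable instances.

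## 1 INTRODUCTION

Consider a finite Markov decision process (MDP) $\mathcal M(\mathcal S,\mathcal A,P,r,\gamma)$ with transition model $P$, rewards in $[0,1]$ and discount factor $\gamma\in[0,1)$. A policy $\pi$ has state values

$$V^\pi(s):=\mathbb E\Big[\sum_{t\ge0}\gamma^tr(s_t,a_t)\,\Big|\,s_0=s,\pi\Big],$$

and the goal is to maximize $V^\pi(\mu):=\mathbb E_{s\sim\mu}[V^\pi(s)]$. Many policy optimization methods first reweight the current policy toward actions with high advantage $A^\pi$, and then fit a parameterized policy to the result. This paper studies how the reweighting rule interacts with the fit.

### 1.1 RELATED WORKS

**Tabular updates** Softmax natural policy gradient (NPG; Kakade, 2001) has a dimension-free $O(1/k)$ rate (Agarwal et al., 2021; Xiao, 2022). Li et al. (2025) replace its exponential weight by a general scaling function $\phi$ and prove global convergence, policy convergence and linear rates. For policy mirror descent, Li & Wei (2026a; 2026b) show that the policy converges under decomposable Legendre mirror maps and can fail to converge without decomposability.

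**Function approximation** Guarantees for parameterized NPG and mirror descent are usually stated in terms of an approximation error and a distribution-shift coefficient (Agarwal et al., 2021; Yuan et al., 2023; Alfano et al., 2023). Sherman et al. (2025) assume gradient dominance instead. Fitting by reverse KL is used by Tomar et al. (2020).

The closest algorithm with a non-exponential weight is softmax policy mirror ascent (Asad et al., 2025). It fits the target $\pi(1+\eta A^\pi)$ by forward KL, and its guarantee is convergence to a neighbourhood of the optimum.

**Lower bounds** Li et al. (2023) show that tabular softmax policy gradient can take exponential time. Their construction suppresses an optimal action while downstream values are still poor, and we borrow this idea. Mei et al. (2023) show that log-linear NPG can fail in bandits whose rewards are not realizable. Du et al. (2020) obtain exponential sample lower bounds from misspecified features. Our instances have exact evaluation and exactly linear action values, and NPG solves them in polynomially many iterations.

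### 1.2 MOTIVATION AND CONTRIBUTION

The tabular $\phi$-update maps $\pi^k$ to

$$\pi^k_\phi(a|s)\propto\pi^k(a|s)\,\phi\big(\eta_kA^k(s,a)\big).$$

For parameterized policies, Li et al. (2025, Section 4.2) propose

$$\theta^{k+1}\in\arg\min_\theta\ \mathbb E_{s\sim\nu}\big[\mathrm{KL}\big(\pi_\theta(\cdot|s)\,\|\,\pi^k_\phi(\cdot|s)\big)\big].\tag{1}$$

They test this scheme but do not analyze it.

A favourable setting for extending their theory is a log-linear class whose features represent every $Q^\pi$. For $\phi=\exp$ the target then lies in the class, so (1) is tabular NPG. A smooth $\phi$ with $\phi'(0)>0$ differs from NPG by only $O(\eta^2)$ per step, which suggests that a polynomially small step-size should be safe. We show that it is not. Write $n=|\mathcal A|$ and $H=1/(1-\gamma)$, and let $m$ be the order defined in Section 2.2.

**Exponential lower bound** For $\phi$ of order $m$, $n\ge3$ and large $H$, one five-state linear MDP defeats every schedule with $\eta_k\le1$. Reaching accuracy of order $H^{-2}$ takes $n^{H/(2m-2)}/\mathrm{poly}(n,H)$ iterations. If the step-sizes also stay above the reciprocal of this number, the policy converges to a non-optimal limit (Theorem 3.1).

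**Matching convergence guarantee** Below that threshold, up to polynomial factors in $n$, $H$ and the smallest state weight, the values and the policy converge on every realizable instance (Theorem 3.2). The condition does not involve the dimension or conditioning of the features.

**Failure without smoothness** If $\log\phi$ is not affine on $[-\eta,0]$, then (1) with step-size $\eta$ fails on a realizable three-state contextual bandit with sufficiently many actions (Theorem 3.3).

## 2 NOTATIONS, SETTINGS AND FITTED $\phi$-UPDATE

### 2.1 NOTATIONS AND SETTINGS

Let $Q^\pi(s,a)=r(s,a)+\gamma\,\mathbb E_{s'\sim P(\cdot|s,a)}[V^\pi(s')]$ and $A^\pi=Q^\pi-V^\pi$. Superscripts $k$ and $*$ refer to $\pi^k$ and to an optimal policy. Policy evaluation is exact.

Given features $f(s,a)\in\mathbb R^d$, the policy class is $\pi_\theta(a|s)\propto\exp(\theta^\top f(s,a))$. An instance is *realizable* if every $Q^\pi$ is a linear function of $f$. This holds in a *linear MDP* (Jin et al., 2020), where $r$ and each $P(s'|\cdot,\cdot)$ are linear in $f$.

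### 2.2 FITTED $\phi$-UPDATE AND ASSUMPTIONS

**Definition 2.1** (Fitted $\phi$-update). *Let $\phi:(-L,L)\to\mathbb R$ be continuous, and let $\mathsf D(p,q)$ be either $\mathrm{KL}(p\|q)$ or $\mathrm{KL}(q\|p)$. Start from $\theta^0=0$. At iteration $k$, take a step-size $\eta_k>0$ with $|\eta_kA^k|<L$ and a state distribution $\nu_k$ with $\min_s\nu_k(s)\ge\tilde\nu>0$. Set*

$$\mathcal L_k(\theta):=\sum_s\nu_k(s)\,\mathsf D\big(\pi_\theta(\cdot|s),\pi_\phi^k(\cdot|s)\big).$$

*A run is **exact** if each $\theta^{k+1}$ is a global minimizer of $\mathcal L_k$. It is **stationary** if $\nabla\mathcal L_k(\theta^{k+1})=0$ for each $k$.*

**Assumptions.** We use the first two assumptions of Li et al. (2025) and replace their third by a new one.

(I) $\phi$ is strictly increasing.

(II) $\phi$ is strictly positive.

(IV) $\phi$ has *order* $m$: there are $\kappa>0$, $\beta\ne0$ and an integer $m\ge2$ such that

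$$\log\frac{\phi(z/\kappa)}{\phi(0)}=z+R(z),\qquad R(z)=\beta z^m+o(|z|^m)\quad(z\to0).$$

Under (IV), fix $K$ and $\bar z\in(0,1]$ with $\bar z<\kappa L$ such that $|R(z)|\le K|z|^m\le1$ for $|z|\le\bar z$.

Every non-exponential real-analytic $\phi>0$ with $\phi'(0)>0$ satisfies (IV). The sigmoid, $1+\tan t$, the Hadamard function $(1+2t)^2$ and all the functions $(1+pt)^p$ have order $2$. The Taylor polynomial of $e^t$ of degree $m-1$ has order $m$.

Under (IV) and realizability, the NPG step

$$\hat\pi^k(a|s)\propto\pi^k(a|s)\exp\big(\kappa\eta_kA^k(s,a)\big)$$

belongs to the policy class. We call a run **adequate** if the loss of each $\pi^{k+1}$ is at most that of $\hat\pi^k$. Exact runs are both stationary and adequate. Adequate runs make sense even when the infimum of $\mathcal L_k$ is not attained.

## 3 CONVERGENCE ANALYSIS OF FITTED $\phi$-UPDATE

### 3.1 EXPONENTIAL LOWER BOUND

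**Theorem 3.1** (Exponential Lower Bound). *Suppose (I), (II), (IV) hold. There are $c,H_0>0$, depending only on $\phi$, with the following property. Let $n\ge3$, $H\ge H_0$, $\bar\eta\ge1$ and $\lambda\in[1/H,1/200]$, and put*

$$\Gamma:=H\log n-13\lambda H\log\frac n\lambda,\qquad T:=\frac{e^{\Gamma/(2m-2)}}{nH^3}.$$

*There is a linear MDP with five states, $n$ actions and five features in $[0,2]$ on which exact runs exist for all step-sizes in $(0,\bar\eta]$. With $\mu$ uniform, every stationary run with $\eta_k\le\bar\eta$ and $\tilde\nu\ge1/(5H)$ satisfies the following.*

*(a) For all $k\le T$, we have $V^*(\mu)-V^k(\mu)\ge c\lambda^2/\bar\eta$.*

*(b) If moreover $\eta_k\ge\bar\eta/T$ for all $k$, then this bound holds for all $k$, and $\pi^k$ converges to a non-optimal policy.*

The construction first drives the probability of an optimal action down to about $n^{-H}$. The KL loss then hardly depends on that action's logit. Two other states have targets that are slightly inconsistent because $\log\phi$ is not linear, and the cheapest way to fit both is to lower the neglected logit further. See Appendix C.

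**Remark 3.1.** The step-sizes may be chosen adaptively, with full knowledge of the MDP. The weights $\nu_k$ may be uniform, or may be the discounted visitation measure of $\pi^k$ from $\mu$, whose entries are at least $1/(5H)$.

**Remark 3.2.** The parameter $\lambda$ trades the size of the error against the exponent. For fixed $\lambda$ and $\bar\eta$, the error is a constant and $\Gamma\ge(1-13\lambda\log(e/\lambda))H\log n$. For $\lambda=1/H$, we have $e^\Gamma=n^H(nH)^{-13}$. By comparison, NPG on the same instance has error at most $(H\log n/\eta+H^2)/(k+1)$ (Xiao, 2022).

### 3.2 GLOBAL CONVERGENCE AND POLICY CONVERGENCE BELOW THE THRESHOLD

**Theorem 3.2** (Global and Policy Convergence). *Suppose (I), (II), (IV) hold. There is $c'>0$, depending only on $\phi$, such that on every realizable instance with $n\ge2$, every adequate run with constant step-size*

$$\eta\le\frac{c'}{H^5\log n}\big(\tilde\nu\,n^{-H}\big)^{1/(2m-2)}\tag{2}$$

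*satisfies*

$$\forall s\in\mathcal S:\quad\sum_{k\ge0}\big(V^*(s)-V^k(s)\big)\le\frac{H\log n+4}{\kappa\eta}.$$

*Moreover, $\pi^k$ converges to an optimal policy.*

The tabular proof relies on improvement at every state, which the fit does not guarantee. We instead track $\sqrt{\pi^k}$, which follows a perturbed power iteration reminiscent of the noisy power method (Hardt & Price, 2014). The perturbations are summable, and their sum stays below the amplitude of order $n^{-H/2}$ that an optimal action retains. See Appendix D.

**Corollary 3.1** (Exact Exponent). *Suppose (I), (II), (IV) hold, $n\ge3$, and $H$ is large enough in terms of $\phi$. Put $X=n^{H/(2m-2)}$. Consider exact runs on realizable instances with $n$ actions, effective horizon $H$ and $\tilde\nu\ge1/(5H)$.*

*(a) Let $\eta_c$ be the supremum of all $\eta_0$ such that $V^k\to V^*$ in every such run with constant step-size at most $\eta_0$. Then*

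$$(nH)^{-10}\le\eta_cX\le(nH)^{10}.$$

*(b) With a suitable constant step-size in $(0,1]$, every such run reaches error below $cH^{-2}$ within $X(nH)^{10}$ iterations. On some instance, every schedule in $(0,1]$ needs at least $X(nH)^{-10}$ iterations.*

For the sigmoid and Hadamard scaling functions, the critical step-size is thus $|\mathcal A|^{-1/(2(1-\gamma))}$ up to polynomial factors.

### 3.3 FAILURE WITHOUT SMOOTHNESS

**Theorem 3.3** (Failure for General $\phi$). *Suppose (I), (II) hold, $0<\eta<L$, and $\log\phi$ is not affine on $[-\eta,0]$. There is a realizable instance with $\gamma=0$, three states, two features and finitely many actions on which exact runs exist. Every stationary run with step-size $\eta$ and uniform $\nu_k$ has $V^k(s_0)\to0$ at a state where $V^*(s_0)=1$.*

Here a large action set supplies the small probability that the horizon supplied before. See Appendix E. The theorem applies to the family $\exp(\sqrt[q]{t^p})$, $p\ne q$, of Li et al. (2025, Appendix F.1). It also applies to their piecewise variant once $\eta$ exceeds its cut-off.

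**Corollary 3.2.** *Let $\phi$ be real-analytic and satisfy (I), (II), and let $0<\eta<L$. All exact runs with step-size $\eta$ on all realizable instances satisfy $V^k\to V^*$ if and only if $\phi(t)=\phi(0)e^{\kappa t}$ for some $\kappa>0$.*

## 4 DISCUSSION

The failure is hard to detect from the training loss. In an exact run of (1) on the MDP of Theorem 3.1, the loss is at most $e^{1-\Gamma}$ throughout the trapped phase. The NPG step fits the target no better, yet following it leads to the optimum.

The lower bound has three restrictions:

- Each fitting problem is solved to stationarity, as in (1). A few gradient steps on $\mathcal L_k$ are not covered, nor are neural policies.
- One feature entry is exponentially small in $H$.
- The step-sizes have a cap $\bar\eta$. The cap is arbitrary, but the guaranteed error scales as $1/\bar\eta$.

## 5 CONCLUSION AND FUTURE WORK

The tabular freedom to choose $\phi$ does not carry over to the KL implementation, even with exactly linear action values. For $\phi$ of order $m$, the worst-case cost is $|\mathcal A|^{H/(2m-2)}$ up to polynomial factors. Two cases remain open: scaling functions that are exponential on the negative half-line but not on the positive one, and fits that are stopped early.

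## REFERENCES

Agarwal, Kakade, Lee, Mahajan. On the theory of policy gradient methods: Optimality, approximation, and distribution shift. *JMLR*, 2021.

Alfano, Yuan, Rebeschini. A novel framework for policy mirror descent with general parameterization and linear convergence. *NeurIPS*, 2023.

Asad, Babanezhad, Laradji, Le Roux, Vaswani. Fast convergence of softmax policy mirror ascent. *AISTATS*, 2025.

Du, Kakade, Wang, Yang. Is a good representation sufficient for sample efficient reinforcement learning? *ICLR*, 2020.

Hardt, Price. The noisy power method: A meta algorithm with applications. *NeurIPS*, 2014.

Jin, Yang, Wang, Jordan. Provably efficient reinforcement learning with linear function approximation. *COLT*, 2020.

Kakade. A natural policy gradient. *NeurIPS*, 2001.

Kakade, Langford. Approximately optimal approximate reinforcement learning. *ICML*, 2002.

G. Li, Y. Wei, Chi, Chen. Softmax policy gradient methods can take exponential time to converge. *Mathematical Programming*, 2023.

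W. Li, Liu, K. Wei. $\phi$-update: A class of policy update methods with policy convergence guarantee. *ICLR*, 2025.

W. Li, K. Wei. On the policy convergence of policy mirror descent methods. arXiv:2607.11626, 2026a.

W. Li, K. Wei. Does policy mirror descent converge in policy with non-decomposable mirror maps? A counterexample. arXiv:2610.19853, 2026b.

Mei, Dai, Agarwal, Ghavamzadeh, Szepesvári, Schuurmans. Ordering-based conditions for global convergence of policy gradient methods. *NeurIPS*, 2023.

Sherman, Koren, Mansour. Convergence of policy mirror descent beyond compatible function approximation. arXiv:2502.11033, 2025.

Tomar, Shani, Efroni, Ghavamzadeh. Mirror descent policy optimization. arXiv:2005.09814, 2020.

Xiao. On the convergence rates of policy gradient methods. *JMLR*, 2022.

Yuan, Du, Gower, Lazaric, Xiao. Linear convergence of natural policy gradient methods with log-linear policies. *ICLR*, 2023.

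# Appendix

## A USEFUL LEMMAS

Write $G(s,a):=-A^*(s,a)\in[0,H]$.

**Lemma A.1.** *For every policy $\pi$,*

$$\|A^\pi+G\|_\infty\le\|V^*-V^\pi\|_\infty\le H\max_s\mathbb E_{a\sim\pi(\cdot|s)}[G(s,a)].$$

*Proof.* We have $A^\pi+G=(V^*-V^\pi)-(Q^*-Q^\pi)$, and both terms lie in $[0,\|V^*-V^\pi\|_\infty]$. The second inequality follows from the performance difference lemma (Kakade & Langford, 2002), which gives $V^*(s)-V^\pi(s)=\mathbb E[\sum_t\gamma^tG(s_t,a_t)\mid s_0=s,\pi]$. □

**Lemma A.2.** *Let $p,q$ be positive probability vectors. Then $\|\sqrt p-\sqrt q\|_2^2\le\mathsf D(p,q)$. If $q\propto pe^\psi$ with $|\psi|\le1$, then $\mathsf D(p,q)\le e^2\,\mathbb E_p[\psi^2]$.*

*Proof.* By Jensen's inequality, either KL divergence is at least $-2\log\sum\sqrt{pq}\ge2-2\sum\sqrt{pq}$. This is the first claim. For the second,

$$\mathrm{KL}(p\|q)=\log\mathbb E_p[e^\psi]-\mathbb E_p[\psi]\le\mathbb E_p[e^\psi-1-\psi]\le\mathbb E_p[\psi^2].$$

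Exchanging $p$ and $q$ gives $\mathrm{KL}(q\|p)\le\mathbb E_q[\psi^2]\le e^2\,\mathbb E_p[\psi^2]$. □

We write $\sigma(\ell)=1/(1+e^{-\ell})$ and use $e^{-|\ell|}/4\le\sigma'(\ell)\le e^\ell$.

## B THE FIT ON THREE COUPLED STATES

Both counterexamples contain states $s_0,s_1,s_2$ whose actions are split into a *good* group and a *bad* group. Actions in one group are identical copies. Relative to the bad actions, the good actions at these states have scores

$$\theta_0,\qquad\theta_1,\qquad q\theta_1+\delta\theta_0,$$

where $q,\delta>0$. The coordinates $\theta_0,\theta_1$ affect no other state, and no other coordinate affects the policy at these three.

Fix an iteration. Let $x_i=\sigma(\ell_i)$ be the probability of the good group at $s_i$, and let $\Delta_i$ be its action value minus that of the bad group. The target has logit $t_i=\ell_i+g_i$, where

$$g_i=\log\phi\big(\eta_k(1-x_i)\Delta_i\big)-\log\phi\big(-\eta_kx_i\Delta_i\big).\tag{3}$$

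Write the fitted logit as $t_i+e_i$, and define the inconsistency of the targets by

$$\rho:=qg_1+\delta g_0-g_2.$$

**Lemma B.1.** *The loss attains its minimum over $(\theta_0,\theta_1)$. At every stationary point there are $\xi_i$ between $t_i$ and $t_i+e_i$ such that*

$$(-\delta e_0,\,-qe_1,\,e_2)=\rho\,\frac{(J_0,J_1,J_2)}{J_0+J_1+J_2},$$

*where*

$$J_0=\frac{\delta^2}{\nu_k(s_0)\sigma'(\xi_0)},\qquad J_1=\frac{q^2}{\nu_k(s_1)\sigma'(\xi_1)},\qquad J_2=\frac1{\nu_k(s_2)\sigma'(\xi_2)}.$$

*Proof.* The class imposes the single constraint $g_2+e_2=q(g_1+e_1)+\delta(g_0+e_0)$. Equivalently, the entries of $v=(-\delta e_0,-qe_1,e_2)$ sum to $\rho$.

All policies involved are uniform within each group, so each divergence is a Bernoulli divergence. Its derivative in $e_i$ is $\sigma'(t_i+e_i)e_i$ for reverse KL and $\sigma(t_i+e_i)-\sigma(t_i)$ for forward KL. Both have the form $\sigma'(\xi_i)e_i$.

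In particular, each term of the loss decreases as $e_i$ moves toward zero. If $\rho>0$, replacing $v$ by its positive part, rescaled to sum to $\rho$, does not increase the loss. The minimum is therefore attained on a compact simplex. The case $\rho<0$ is symmetric, and for $\rho=0$ we take $v=0$.

Put $w_i=\nu_k(s_i)\sigma'(\xi_i)$. Stationarity gives $w_0e_0+\delta w_2e_2=0$ and $w_1e_1+qw_2e_2=0$. Hence $v=w_2e_2(J_0,J_1,J_2)$, and the constraint determines the factor. □

## C PROOF OF RESULTS IN SECTION 3.1

**Proof sketch** We first show that $\rho>0$ at every iteration, so the fit can only lower $\ell_0$. A fourth state then drives $\ell_0$ down to about $-H\log n$. From there $J_0$ dominates, and $s_0$ absorbs at least half of the inconsistency, magnified by $1/\delta$.

**The instance** Put $b=(-1)^{m+1}\beta$. Take $q=2$ if $b<0$ and $q=1/2$ if $b>0$. For a constant $c_0\le\min\{\bar z,\kappa\}$ chosen in Step 1, set

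$$u=\frac{c_0\lambda}{\kappa\bar\eta},\qquad\delta=28\sqrt{nH}\,e^{-\Gamma/2}.$$

Since $\log n\ge1$ and $13\lambda\log(e/\lambda)<1/2$, we have $\Gamma\ge\frac12H\log n$. Thus $\delta\le c_0H^{-m}\le c_0\lambda^m$ when $H_0$ is large enough.

The states are $s_0,\dots,s_4$. There is one good action at each of $s_0,s_3$. There are $n-1$ good actions at each of $s_1,s_2$, and none at $s_4$. Three features vanish on bad actions and take these values on good actions:

| State | $f_0$ | $f_1$ | $f_3$ |
|---|---|---|---|
| $s_0$ | $1$ | $0$ | $0$ |
| $s_1$ | $0$ | $1$ | $0$ |
| $s_2$ | $\delta$ | $q$ | $0$ |
| $s_3$ | $0$ | $0$ | $1$ |

The other two features are the constant $1$ and $\chi=\mathbb 1\{s=s_3\}$. They do not affect the policy. Define

$$r=\tfrac12+\lambda u(f_0+f_1)+\tfrac uH(f_3-\chi),\qquad P(s_3|\cdot)=f_0+\chi,\qquad P(s_4|\cdot)=1-f_0-\chi.$$

This is a linear MDP with rewards in $[0,1]$, and $s_3,s_4$ are absorbing. We extend the notation of Appendix B to $s_3$. That state has its own parameter, so stationarity forces $e_3=0$. Exact runs exist by Lemma B.1.

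Dropping the constant $H/2$ from all values gives $V(s_4)=0$ and $V(s_3)=-u(1-x_3)$. Put

$$h_k=\kappa\eta_ku\le c_0\lambda,\qquad\tau_k=\sum_{j<k}h_j,\qquad z_i=\kappa\eta_k\Delta_i.$$

Omitting the index $k$,

$$z_0=h\big(\lambda-\gamma(1-x_3)\big),\qquad z_1=\lambda h,\qquad z_2=qz_1+\delta z_0,\qquad z_3=h/H.$$

All of these satisfy $|z_i|\le h\le\bar z$, so the update is defined. By (3), $g_i=z_i+R_i$, where

$$R_i=R\big((1-x_i)z_i\big)-R(-x_iz_i),\qquad|R_i|\le K|z_i|^m.$$

The linear terms in $\rho$ cancel, leaving $\rho=qR_1-R_2+\delta R_0$.

**Step 1: the inconsistency is positive.** Let $p(x)=x^m-(x-1)^m$. It is nondecreasing on $[1/2,1]$, with $p(2/3)>0$ and $p(1)=1$. By (IV), $R_i=z_i^m\big(b\,p(x_i)+o(1)\big)$ as $z_i\to0$, uniformly in $x_i$. Also $|z_2/(\lambda h)-q|\le\delta/\lambda\le c_0$ and $|\delta R_0|\le c_0K(\lambda h)^m$. Consequently

$$\frac{\rho}{(\lambda h)^m}=b\big(q\,p(x_1)-q^mp(x_2)\big)+o(1)\qquad(c_0\to0),\tag{4}$$

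uniformly in all other parameters.

Call an iterate *ordered* if $x_1,x_2\ge2/3$ and $(q-1)(x_2-x_1)\ge0$. For an ordered iterate, the main term of (4) is at least $2|b|p(2/3)$ when $q=2$, and at least $|b|p(2/3)/4$ when $q=1/2$.

Set $c_1=|b|p(2/3)/8$. Since $m\ge2$, we can fix $c_0=c_0(\phi)$ so small that $Kc_0\le1$ and every ordered iterate satisfies

$$\rho\ge c_1(\lambda h)^m,\qquad\max\{\rho,\ |R_1|,\ |R_2|,\ \delta|z_0|\}\le\lambda h/100.\tag{5}$$

Lemma B.1 then gives $e_0\le0$, $|e_1|\le2\rho$ and $|e_2|\le\rho$. So the target increment and the actual increment of $\ell_1$ are both within $0.03\lambda h$ of $\lambda h$. Those of $\ell_2$ are within $0.03\lambda h$ of $q\lambda h$. The next iterate is therefore ordered.

The initial iterate is ordered because $x_1=x_2=1-1/n\ge2/3$. Hence (5) holds at every iteration, and

$$0\le\xi_i^k\le\log n+3\lambda\tau_k+1\qquad(i=1,2).\tag{6}$$

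**Step 2: the optimal action is suppressed.** Since $Kh^{m-1}\le\lambda$, we have $|R_0|\le\lambda h$ and $|R_3|\le\lambda z_3$. Thus $\ell_3^k\le-\log(n-1)+(1+\lambda)\tau_k/H$.

A left Riemann sum of a decreasing function dominates its integral. Using $\gamma H=H-1$, we get

$$\gamma\sum_{j<k}h_j(1-x_3^j)\ge F(\tau_k),\qquad F(\tau):=\frac{H-1}{1+\lambda}\log\frac{n}{1+(n-1)e^{-(1+\lambda)\tau/H}}.$$

The function $F$ is increasing and concave, with $F(0)=0$. Summing the increments of $\ell_0$ and using $\ell_0^0\le0$ gives

$$\ell_0^k\le2\lambda\tau_k-F(\tau_k)-\sum_{j<k}|e_0^j|.\tag{7}$$

Let $\tau^*=H\log(n/\lambda)$. Since $\lambda H\ge1$ and $\log n\ge1$,

$$F(\tau^*)\ge(H-1)(1-\lambda)(\log n-\lambda)\ge H\log n-3\lambda\tau^*=\Gamma+10\lambda\tau^*.\tag{8}$$

By concavity, $F(\tau)\ge2\lambda\tau$ on $[0,\tau^*]$. So $\ell_0^k\le0$ whenever $\tau_k\le\tau^*$.

**Step 3: the fit keeps it suppressed.** Call iteration $k$ *trapped* if

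$$Y_k:=\ell_0^k+3\lambda\tau_k\le-\Gamma.$$

At such an iteration, $e_0\le0$ implies $\xi_0\le t_0\le\ell_0+1$. Together with (6), this gives

$$J_0\ge\delta^2e^{-\ell_0-1}\ge\frac{784}{e}\,nHe^{3\lambda\tau_k},\qquad J_1+J_2\le100e\,nHe^{3\lambda\tau_k}.$$

Since $784>100e^2$, we have $J_0\ge J_1+J_2$. Lemma B.1 and (5) now yield

$$|e_0^k|\ge\frac{c_1(\lambda h_k)^m}{2\delta}\qquad\text{at every trapped iteration}.\tag{9}$$

Define $T_1$ by $T_1^{m-1}=c_1\lambda^{m-1}/(40\delta)$. For some $c_2=c_2(\phi)>0$,

$$c_0\lambda T_1\ge c_2H^{-5/2}n^{-1/2}e^{\Gamma/(2m-2)}.$$

So $T\le c_0\lambda T_1\le T_1$ when $H_0$ is large enough. Under the hypothesis of (b), we also have $h_j\ge c_0\lambda/T\ge1/T_1$ for all $j$.

Let $k_0$ be the first index with $\tau_{k_0}\ge\tau^*$, if there is one. We show by induction that every $k\ge k_0$ is trapped, provided $k\le T$ or the hypothesis of (b) holds.

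If $\tau_k\le2\tau^*$, then (7) and (8) give $Y_k\le10\lambda\tau^*-F(\tau^*)\le-\Gamma$.

Suppose instead that $\tau_k>2\tau^*$. Since $\tau_{k_0}\le\tau^*+1$, we have $\tau_k-\tau_{k_0}\ge\tau_k/4\ge1$. It follows that

$$\sum_{j=k_0}^{k-1}h_j^m\ge T_1^{1-m}\,\tau_k/4.$$

For $k\le T$, this comes from Hölder's inequality, $\sum h_j^m\ge(\tau_k-\tau_{k_0})^mk^{1-m}$. Under (b), it comes from $h_j\ge1/T_1$.

By the induction hypothesis and (9), $\sum_{j<k}|e_0^j|\ge5\lambda\tau_k$. Then (7) gives $Y_k\le-F(\tau_k)\le-\Gamma$, which completes the induction.

**Step 4: conclusion.** At all the iterations in question, $x_0\le1/2$. Since $V^*(s_0)=\lambda u$ and $V^k(s_0)=x_0\Delta_0\le x_0\lambda u$,

$$V^*(\mu)-V^k(\mu)\ge\frac{\lambda u}{10}=\frac{c_0\lambda^2}{10\kappa\bar\eta}.$$

Under (b), $\tau_k\to\infty$. Hence $\ell_0^k\to-\infty$ and $\ell_1^k,\ell_2^k,\ell_3^k\to+\infty$. The policy converges, and its limit never plays the unique optimal action at $s_0$. This proves Theorem 3.1. □

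To obtain the loss bound in Section 4, consider the feasible choice $e_0=-\rho/\delta$, $e_1=e_2=e_3=0$ at a trapped iteration. Its reverse KL loss is at most the limit as $e_0\to-\infty$, which is at most $\log(1+e^{t_0})\le e^{1-\Gamma}$.

## D PROOFS OF RESULTS IN SECTION 3.2

### D.1 PROOF OF THEOREM 3.2

**Proof sketch** We bound the cumulative value error and the cumulative fitting error by a joint induction. A bound on the first limits how much each fitting error is amplified. A bound on the second protects an optimal action, which in turn bounds the first.

**Additional notations** Put $h=\kappa\eta$, $\Lambda=H\log n+4$, $B=e^{\Lambda/2}$ and

$$\alpha=\frac{9K(2hH)^m}{\sqrt{\tilde\nu}},\qquad b_0=H^m,\qquad b_i=\min\Big\{H,\frac{\Lambda+2m}{hi}\Big\}^m\quad(i\ge1).$$

When $hH\le1$, comparison with an integral gives $S:=\sum_{i\ge0}b_i\le3H^{m-1}(\Lambda+2m)/h$. Hence, for a constant $C=C(\phi)$,

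$$8HB\alpha S\le C\,h^{m-1}H^{2m+1}(\log n)\,n^{H/2}\,\tilde\nu^{-1/2}.$$

Since $5(m-1)\ge2m+1$, condition (2) with $c'$ small enough ensures

$$hH\le\bar z,\qquad hH^2\Lambda\le1,\qquad8HB\alpha S\le1.\tag{10}$$

The function $y^me^{-y/2}$ decreases for $y\ge2m$. Splitting at $hig=\Lambda+2m$ therefore gives

$$g^m\min\{1,Be^{-hig/2}\}\le b_i\qquad(0\le g\le H).\tag{11}$$

Finally, define

$$M_k=\max_s\big\|G(s,\cdot)^m\sqrt{\pi^k(\cdot|s)}\big\|_2,\qquad E_k=\alpha\sum_{j<k}M_j,\qquad W_k=h\sum_{j<k}(V^*-V^j).$$

**Step 1: the error of one fit.** Lemma A.1 gives $\|V^*-V^k\|_\infty\le HM_k^{1/m}$. By the same lemma and Minkowski's inequality, at every state

$$\big(\mathbb E_{\pi^k}|A^k|^{2m}\big)^{1/(2m)}\le2HM_k^{1/m}.$$

We have $\pi_\phi^k\propto\hat\pi^ke^{R(hA^k)}$. Also $\hat\pi^k\le e\pi^k$, because $hA^k\le1$ and $\mathbb E_{\pi^k}[e^{hA^k}]\ge1$. Lemma A.2 thus gives, at every state,

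$$\mathsf D(\hat\pi^k,\pi_\phi^k)\le e^3K^2(2hH)^{2m}M_k^2.$$

By adequacy, $\mathsf D(\pi^{k+1},\pi_\phi^k)$ is at most $\tilde\nu^{-1}$ times this bound at every state. Lemma A.2, the triangle inequality and $2e^{3/2}<9$ yield

$$\big\|\sqrt{\pi^{k+1}(\cdot|s)}-\sqrt{\hat\pi^k(\cdot|s)}\big\|_2\le\alpha M_k.\tag{12}$$

**Step 2: a linear recursion.** Fix a state $s$ and omit it from the notation. Let $U_k$ be the diagonal matrix with entries $e^{h(Q^k(s,a)-V^*(s))/2}$. These are at most $e^{-hG(s,a)/2}\le1$. Put

$$Z_k=\big\|U_k\sqrt{\pi^k}\big\|_2^2,\qquad N_k=\prod_{j<k}Z_j^{1/2}\le1,\qquad v^k=N_k\sqrt{\pi^k}.$$

Since $\sqrt{\hat\pi^k}=Z_k^{-1/2}U_k\sqrt{\pi^k}$, inequality (12) gives

$$v^{k+1}=U_kv^k+\epsilon^k,\qquad\|\epsilon^k\|_2\le\alpha M_k.\tag{13}$$

Jensen's inequality bounds $Z_k$ from below. The inequality $e^{-y}\le1-(1-hH)y$ on $[0,hH]$ bounds it from above. Together they give

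$$e^{-W_k(s)/2}\le N_k\le e^{-(1-hH)W_k(s)/2}.\tag{14}$$

**Step 3: the induction.** We claim that for all $k$,

$$\|W_k\|_\infty\le\Lambda,\qquad E_k\le\frac1{2HB}.\tag{15}$$

This is trivial at $k=0$. Assume it holds up to $k$.

*The value error.* Let $w=\|W_k\|_\infty$, attained at $s$, and let $a^*$ be optimal at $s$. We have

$$h\sum_{j<k}\big(V^*(s)-Q^j(s,a^*)\big)=\gamma\,\mathbb E_{s'\sim P(\cdot|s,a^*)}[W_k(s')]\le\gamma w.$$

Moreover $n^{-1/2}e^{-\gamma w/2}\ge1/B$, since $w\le\Lambda$ and $(1-\gamma)\Lambda\ge\log n$. Unrolling (13) therefore gives

$$N_k\ge v^k(a^*)\ge n^{-1/2}e^{-\gamma w/2}-E_k\ge\Big(1-\frac1{2H}\Big)n^{-1/2}e^{-\gamma w/2}.$$

Comparing with (14), we obtain $(1-hH)w\le\log n+\gamma w+2/H$. By (10),

$$w\le H\log n+2+hH^2w\le\Lambda-1.$$

Hence $\|W_{k+1}\|_\infty\le w+hH\le\Lambda$.

*The fitting error.* Fix any state and any $i\le k$. By (14), $N_i\ge1/B$. Unrolling (13),

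$$\sqrt{\pi^i}=y^i+\frac1{N_i}\sum_{j<i}U_{i-1}\cdots U_{j+1}\epsilon^j,\qquad y^i:=\frac1{N_i}U_{i-1}\cdots U_0\sqrt{\pi^0}.$$

Thus $\|y^i\|_2\le1+BE_i\le2$. Entrywise, $0\le y^i\le Be^{-hiG/2}\sqrt{\pi^0}$, and so

$$y^i\le\min\{1,Be^{-hiG/2}\}\big(y^i+\sqrt{\pi^0}\big).$$

By (11), $\|G^my^i\|_2\le3b_i$. The same inequality bounds the diagonal entries of $G^mU_{i-1}\cdots U_{j+1}$ by $b_{i-1-j}$. Maximizing over states,

$$M_i\le3b_i+B\sum_{j<i}b_{i-1-j}\,\alpha M_j.$$

Summing over $i\le k$ and using (10),

$$E_{k+1}\le\alpha S(3+BE_k)\le4\alpha S\le\frac1{2HB}.$$

This proves (15).

**Step 4: convergence.** The first bound in (15) is the stated bound on the value errors. In particular, $V^k\to V^*$.

By (13), each nonnegative sequence $v^k(a)$ satisfies $v^{k+1}(a)\le v^k(a)+\alpha M_k$. Since $\sum_kM_k<\infty$, it converges. The factors $N_k$ decrease to a limit that is at least $1/B$. Hence $\pi^k=(v^k/N_k)^2$ converges, and its limit is optimal by continuity of $\pi\mapsto V^\pi$. □

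### D.2 PROOF OF COROLLARY 3.1

Apply Theorem 3.1 with $\bar\eta=1$ and $\lambda=1/H$. For large $H$ we have $T\ge X(nH)^{-10}\ge1$. Part (b) with $\eta=1/T$ gives the upper bound on $\eta_c$, and part (a) gives the lower bound on the number of iterations.

For the other direction, take equality in (2) with $\tilde\nu=1/(5H)$. For large $H$, this step-size lies between $X^{-1}(nH)^{-10}$ and $1$. By Theorem 3.2, some iterate with

$$k\le\frac{(H\log n+4)H^2}{c\kappa\eta}=O\big(XH^{8.5}\log^2n\big)$$

has error below $cH^{-2}$. □

## E PROOFS OF RESULTS IN SECTION 3.3

### E.1 PROOF OF THEOREM 3.3

On $[0,1]^2$, define

$$g(x,\Delta)=\log\phi\big(\eta(1-x)\Delta\big)-\log\phi(-\eta x\Delta).$$

This function is continuous, positive for $\Delta>0$, and bounded by some $M$. By hypothesis, $g(1,\Delta)/\Delta$ is not constant on $(0,1)$. We can therefore choose $a_1,a_2\in(0,1)$ such that, with $q=a_2/a_1$,

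$$\rho_0:=q\,g(1,a_1)-g(1,a_2)>0.$$

Use the three states of Appendix B with $\gamma=0$. Bad actions have reward $0$. Good actions at $s_0,s_1,s_2$ have rewards $1$, $a_1$ and $a_2+\delta$. The rewards equal the scores at $(\theta_0,\theta_1)=(1,a_1)$, so the instance is realizable. Exact runs exist by Lemma B.1.

By continuity, we can fix a rational $x^*\in(1/2,1)$ and $\delta\in(0,1-a_2)$ with two properties:

- $\rho\in[\rho_0/2,2\rho_0]$ whenever $x_1,x_2\ge x^*$, for any $x_0$;
- $\rho_0/(4\delta)\ge2M+2\rho_0+1$.

Let $g_{\min}=\min_xg(x,a_1)>0$ and $Y=\ell_0+\max\{\ell_1,\ell_2\}$. When $x_1,x_2\ge x^*$, Lemma B.1 gives

$$e_0\le0,\qquad|e_1|\le2\rho_0/q,\qquad0\le e_2\le2\rho_0.$$

Thus $\xi_0\le\ell_0+M$, while $\xi_1,\xi_2$ lie within a constant of $\ell_1,\ell_2>0$. It follows that $(J_1+J_2)/J_0\le Ce^Y$, where $C$ does not depend on the number of actions. Choose $\Gamma'$ with

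$$Ce^{-\Gamma'}\le\min\{1,\ qg_{\min}/(4\rho_0)\}.$$

Suppose $x_1,x_2\ge x^*$ and $Y\le-\Gamma'$. Lemma B.1 then gives $|e_1|\le g_{\min}/2$ and $e_0\le-\rho_0/(4\delta)$. So $\ell_1$ and $\ell_2$ each increase by an amount in $[0,M+2\rho_0]$, and $Y$ decreases by at least $1$. Both conditions therefore persist.

Give $s_0$ one good action, and give $s_1,s_2$ exactly $nx^*$ good actions each. Take $n$ such that $nx^*$ is an integer and

$$\log(n-1)\ge\Gamma'+\log\frac{x^*}{1-x^*}.$$

Both conditions then hold initially. Hence $\ell_0^k\to-\infty$ and $V^k(s_0)=x_0^k\to0$, while $V^*(s_0)=1$. □

### E.2 PROOF OF COROLLARY 3.2

If $\phi$ is exponential, the target lies in the policy class. Every exact run is then tabular NPG, which converges to the optimal value (Li et al., 2025, Theorem 3.1).

Otherwise, the analytic function $\log\phi$ is not affine on any interval, and Theorem 3.3 applies. □
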